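# Cluster Consensus Design with Rank-limited Matrix Weights and Free State Dimension Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far graph-theoretic conditions for cluster consensus on matrix-weighted switching networks can be extended. The topologies and the desired clusters are given. The state dimension $d$ and positive semi-definite edge weights of rank at most $\rho d$ are to be chosen, where $\rho\in(0,1)$ is a fixed rational number. For at most three clusters, we give a necessary and sufficient condition that can be checked in polynomial time, and show that $d=O(n^5)$ suffices for $n$ agents. In contrast, for every such $\rho$ and every sufficiently large fixed number of clusters, the problem is undecidable, and the least feasible dimension is bounded by no computable function of $n$. This holds even for a single connected topology. For planar states and rank-one weights, deciding whether agreement can be enforced inside each of arbitrarily many prescribed groups is complete for the existential theory of the reals.

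## 1 Introduction

A connected network with positive scalar weights drives all agents to one value. With positive semi-definite matrix weights, the Laplacian may have a larger null space, and the agents may settle into several clusters (Trinh et al., 2018). Pan et al. (2021) described the steady state under switching through the null space of the integral network. For bipartite consensus on signed networks, they derived a sufficient condition based on structural balance and a spanning tree of definite edges. Their motivation was the prospect of designing cluster structures through the choice of weights. Related conditions concern bipartite consensus on fixed networks (Pan et al., 2019; Wang et al., 2024) and consensus on a subspace (Pan et al., 2026).

Once the weights are known, the clusters follow from linear algebra. The design question runs the other way: which cluster structures can given topologies support? A natural resource here is the rank of a weight. If $A_{ij}=B^\top B$ and $B$ has $r$ rows, then agents $i$ and $j$ need to exchange only $r$ numbers instead of $d$. We therefore let each link carry a fraction $\rho$ of the state. For a single cluster, the answer is the tree-packing condition of rigidity theory (Tay, 1984; Whiteley, 1988). We know of no corresponding characterization or impossibility result for several clusters.

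We make three contributions. First, for at most three clusters we give a necessary and sufficient condition, checkable in polynomial time (Theorem 1). Second, our main result shows that this cannot be continued indefinitely. For each rational $\rho<1$ and each sufficiently large fixed number of clusters, no algorithm decides whether suitable weights exist in some dimension. The dimension required has no computable bound (Theorem 2). Third, for $d=2$ and rank-one weights, enforcing agreement inside arbitrarily many prescribed groups is $\exists\mathbb R$-complete (Theorem 3).

The closest earlier result is that of Kühne and Yashfe (2022), who proved that representability of matroids by subspace arrangements is undecidable. Li (2023) proved a related theorem for network coding. From Kühne and Yashfe we take the strategy of combining a von Staudt construction with the theorems of Slobodskoi and Malcev. Our encoding of group relations is that of Dowling (1973), and the passage from linear dependencies to networks resembles that of Dougherty et al. (2007).

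Two further ingredients are needed here. Our links are undirected and their weights are chosen independently, so matrix equations must be forced by a count of degrees of freedom. Also, the number of clusters must stay fixed, whereas a fixed ground set carries only finitely many matroids. We achieve this by storing the input in a ring of agents that all belong to existing clusters.

Notation is collected in §2 and the problem is stated in §3. The theorems are proved in §4 and illustrated in §5, and §6 concludes. The Appendix states the four classical results that we use.

## 2 Preliminaries

### 2.1 Notations

Write $\underline n=\{1,\dots,n\}$. The null space and range of a matrix $B$ are $\mathbf{null}(B)$ and $\mathbf{im}(B)$. An idempotent is a matrix $P$ with $P^2=P$, not necessarily symmetric. Throughout, $\rho=p/q$ with coprime integers $0<p<q$. When $d=qc$, we split the coordinates of $\mathbb R^d$ into $q$ blocks of size $c$ and denote the coordinate projections by $E_1,\dots,E_q$.

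The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of a system of quadratic equations with integer coefficients. It contains NP (Schaefer et al., 2024).

### 2.2 Graph Theory

Graphs are undirected and loopless. They may have parallel edges unless called simple. The *union* of simple graphs $\mathcal G_1,\dots,\mathcal G_M$ on $\mathcal V=\underline n$ is the graph $\widetilde{\mathcal G}=(\mathcal V,\mathcal E)$ with one edge for each edge of each $\mathcal G_k$.

A *design in dimension* $d\ge1$ assigns to each $e\in\mathcal E$ a positive semi-definite $A_e\in\mathbb R^{d\times d}$ of rank at most $\rho d$. With $K_e=\mathbf{null}(A_e)$, its space of *equilibria* is
$$
\mathcal N=\{x\in(\mathbb R^d)^n:\ x_i-x_j\in K_e\ \text{ for every edge } e=ij\}.
$$
Every subspace of codimension at most $\rho d$ is the null space of an admissible weight. We therefore specify designs by the subspaces $K_e$. A design is *tight* if all ranks equal $\rho d$.

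## 3 Problem Formulation

Given topologies $\mathcal G_1,\dots,\mathcal G_M$ and a design on their union, consider the protocol
$$
\dot x_i(t)=-\sum_{e=ij\in\mathcal G(t)}A_e\big(x_i(t)-x_j(t)\big),\qquad i\in\mathcal V. \tag{1}
$$
While $\mathcal G(t)=\mathcal G_k$, this reads $\dot x=-L_kx$, where $L_k$ is the matrix-valued Laplacian. It is the cooperative case of the protocol of Pan et al. (2021), and we adopt their switching hypothesis.

**Assumption 1.** There are times $0=t_0<t_1<\cdots$ with $t_{h+1}-t_h\ge\alpha>0$ such that $\mathcal G(t)$ is constant on each $[t_h,t_{h+1})$. Each $\mathcal G_k$ is active on infinitely many of these intervals.

Pan et al. (2021, Theorem 1) identify the limit of (1) when it exists. We include the standard argument for its existence.

**Lemma 1.** *Under Assumption 1, $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\mathcal N$.*

*Proof.* Since $x^\top L_kx=\sum_{e=ij\in\mathcal G_k}(x_i-x_j)^\top A_e(x_i-x_j)$, we have $\mathcal N=\bigcap_k\mathbf{null}(L_k)$. The projection of $x(t)$ onto $\mathcal N$ is constant, so assume $x(0)\perp\mathcal N$.

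The norm $\|x(t)\|$ decreases to some $r$. Suppose $r>0$, and let $y$ be a limit point of $(x(t_h))$. Then $y\notin\mathcal N$. Networks with $L_ky=0$ do not increase $\|x-y\|$. From each switching time at which $x$ is close to $y$, move on to the first interval whose Laplacian does not annihilate $y$. Along a subsequence, this gives times $s_h\to\infty$ with $x(s_h)\to y$, and one $L_k$ with $L_ky\ne0$ that is active on every $[s_h,s_h+\alpha)$. Hence $r=\|e^{-\alpha L_k}y\|<\|y\|=r$, a contradiction. ∎

**Definition 1.** Let $\pi=\{\mathcal V_1,\dots,\mathcal V_l\}$ be a partition of $\mathcal V$. A design *enforces* $\pi$ if every equilibrium is constant on each $\mathcal V_a$. It *realizes* $\pi$ if, in addition, any two different blocks take different values in some equilibrium. The partition is *realizable* if some design, in some dimension, realizes it.

By Lemma 1, a design realizes $\pi$ exactly when (1) reaches cluster consensus with clusters $\mathcal V_1,\dots,\mathcal V_l$ from almost every initial state. A design enforces $\pi$ exactly when it realizes a coarsening of $\pi$, possibly $\pi$ itself.

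**Remark 1.** Without a rank bound, dimension $l-1$ suffices for any realizable partition with $l\ge2$. Indeed, take an equilibrium with distinct cluster values $\xi_1=0,\xi_2,\dots,\xi_l$. Work in the span of these values, and put $K_e=\mathbf{span}(\xi_a-\xi_b)$ on the edges between $\mathcal V_a$ and $\mathcal V_b$. This retains the chosen equilibrium and creates no new ones.

## 4 Main Results

### 4.1 At Most Three Clusters

Let $l\le3$, and let $a(i)$ be the index of the block containing agent $i$. We use at most six *shapes* $s$, each a list of points $\xi^s_1,\dots,\xi^s_l\in\mathbb R^{d_s}$:

- For each equivalence relation on $\underline l$, there is one shape with $d_s=1$. In it, $\xi_a^s=\xi_b^s$ exactly when $a$ and $b$ are equivalent.
- For $l=3$, there is also the *triangle*, which consists of three non-collinear points and has $d_s=2$.

Put $U^s_{ab}=\mathbf{span}(\xi^s_a-\xi^s_b)$. For $F\subseteq\mathcal E$, let $\mathcal N_s(F)$ be the space of $x\in(\mathbb R^{d_s})^n$ with $x_i-x_j\in U^s_{a(i)a(j)}$ on all edges outside $F$. Let $\mathcal C_s$ be the subspace where this holds for all pairs $i,j$. Define
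$$
\delta_s(F)=\dim\mathcal N_s(F)-\dim\mathcal C_s .
$$
For $d_s=1$, this is a count of components. Delete $F$ and all edges between inequivalent clusters, count the components, and subtract the number of equivalence classes. For the triangle, $\dim\mathcal C_s=3$.

**Theorem 1.** *A partition with $l\le3$ blocks is realizable if and only if there are reals $m_s\ge0$, not all zero, such that*
$$
\sum_s m_s\delta_s(F)\le\rho\,|F|\sum_s m_sd_s\qquad\text{for all }F\subseteq\mathcal E, \tag{2}
$$
*and, for all $a\ne b$, some shape with $m_s>0$ has $\xi^s_a\ne\xi^s_b$.*

*For fixed $\rho$, this condition can be checked in polynomial time. When it holds, the partition can be realized with $d=O(n^5)$.*

*Proof.* (Necessity) Let a design realize $\pi$. Write $x_a$ for the value of $x\in\mathcal N$ on $\mathcal V_a$, and put $U_{ab}=\{x_a-x_b:x\in\mathcal N\}$.

For $l=3$, each of $U_{12},U_{13},U_{23}$ lies in the sum of the other two. This property passes to the summands in Lemma 6. It excludes the one-dimensional summands in which exactly one subspace is nonzero, and the remaining summands are those of the six shapes. Thus $(\mathbb R^d,(U_{ab}))$ is linearly isomorphic to a direct sum of $m_s$ copies of each $(\mathbb R^{d_s},(U^s_{ab}))$. For $l\le2$ this is immediate. The separation condition holds because $U_{ab}\ne0$ for $a\ne b$.

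Define $\mathcal N_U(F)$ and $\mathcal C_U$ from the $U_{ab}$ as above. Then $d=\sum_sm_sd_s$ and
$$
\dim\mathcal N_U(F)-\dim\mathcal C_U=\sum_sm_s\delta_s(F). \tag{3}
$$
Since $U_{a(i)a(j)}\subseteq K_e$ for $e=ij$, we have $\mathcal N\subseteq\mathcal C_U\subseteq\mathcal N_U(\emptyset)\subseteq\mathcal N$. Imposing on $\mathcal N_U(F)$ the at most $\rho d|F|$ scalar equations of the edges in $F$ gives a subspace of $\mathcal N=\mathcal C_U$. With (3), this proves (2).

(Sufficiency) We first find a small integer solution. The inequalities with $\rho|F|\ge n$ hold automatically. After multiplication by $q$, the others have integer coefficients of absolute value at most $2qn$. By Cramer's rule, each extreme ray of the cone of nonnegative solutions has an integer generator with entries at most $5!(2qn)^5$. A sum of at most three generators meets the separation condition. Multiplying it by $q$ gives integers $m_s$ for which $d=\sum_sm_sd_s=O(n^5)$ and $\rho d$ is an integer.

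Let $(U_{ab})$ be the corresponding direct sum. For $e=ij$, let $W_e$ be the space of functionals $x\mapsto u^\top(x_i-x_j)$ with $u\perp U_{a(i)a(j)}$. Apply Lemma 7 to the family containing $\rho d$ copies of each $W_e$. Given a subfamily $J$, let $F$ consist of the edges whose copies all lie in $J$. The quantity minimized in that lemma is at least
$$
\rho d|F|+dn-\dim\mathcal N_U(F)\ \ge\ dn-\dim\mathcal C_U ,
$$
by (2) and (3). We can therefore choose $\rho d$ vectors $u$ per edge so that the functionals have rank at least $dn-\dim\mathcal C_U$.

Let $A_e$ be the sum of the matrices $uu^\top$ chosen for $e$. All the functionals vanish on $\mathcal C_U$, so $\mathcal N=\mathcal C_U$. This space is constant on clusters. It separates them because $(\xi^s_{a(i)})_i\in\mathcal C_s$.

(Complexity) Choose the shapes with integer coordinates, and try each of the polynomially many integer vectors $(m_s)$ within the above bound. The right side of (2) minus the left side is submodular in $F$, because $d_sn-\dim\mathcal N_s(F)$ is the rank of the equations outside $F$. It can therefore be minimized in polynomial time (Grötschel et al., 1981). ∎

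Let $c(F)$ be the number of components of $\widetilde{\mathcal G}-F$. For $l=1$, Theorem 1 is the known tree-packing condition $c(F)-1\le\rho|F|$. The case $l=2$, called bipartite consensus by Pan et al. (2021), reads as follows.

**Corollary 1.** *Let $c'(F)$ count the components left after deleting $F$ and all edges between $\mathcal V_1$ and $\mathcal V_2$. The partition $\{\mathcal V_1,\mathcal V_2\}$ is realizable if and only if there is $\theta\in(0,1]$ such that*
$$
(1-\theta)\big(c(F)-1\big)+\theta\big(c'(F)-2\big)\le\rho|F|\qquad\text{for all }F\subseteq\mathcal E .
$$

### 4.2 Many Clusters

We begin with a subnetwork that can compute any affine matrix combination of two states, yet has no more equations than unknowns.

**Lemma 2.** *There is a connected graph, called the mixer and depending only on $\rho$, with the following properties.*

1. *It has two input nodes $i,j$, some number $\nu$ of further nodes, and $\nu/\rho$ edges. The further nodes are called its own nodes, and one of them is the output.*
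2. *For every multiple $d$ of $q$ and every $T\in\mathbb R^{d\times d}$, it has a tight design under which each pair of input values extends to a unique equilibrium. The output value is $Tx_i+(I-T)x_j$.*

*Proof.* Write $d=qc$.

*Links.* For $1\le t<q$, a *$t$-link* is a connected graph with two terminals, $\mu$ edges and $\kappa$ other nodes, such that:

- $p\mu-q\kappa=t$;
- for every $c$ and every $K\subseteq\mathbb R^d$ of codimension $tc$, there is a tight design under which terminal values extend to an equilibrium exactly when their difference lies in $K$, and the extension is then unique.

A single edge is a $p$-link. Suppose a $t$-link is given. If $t+p<q$, add an edge in parallel. Every $K$ of codimension $(t+p)c$ is an intersection $K'\cap K''$ with codimensions $tc$ and $pc$, so we obtain a $(t+p)$-link. If $t+p>q$, add an edge in series. Every $K$ of codimension $(t+p-q)c$ is a direct sum $K'\oplus K''$ with those same codimensions. Directness determines the middle node, so we obtain a $(t+p-q)$-link.

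The residues of $p,2p,\dots,(q-1)p$ are all the nonzero residues modulo $q$. Hence every $t$-link exists.

*Junctions.* Attach a new node $k$ to a node $a$ by a $1$-link and to a node $b$ by a $(q-1)$-link. Given an idempotent $P$ of rank $c$, use the subspaces $\mathbf{null}(P)$ and $\mathbf{im}(P)$, respectively. All values $x_a,x_b$ then extend uniquely, with
$$
x_k=x_b+P(x_a-x_b).
$$
Because $1+(q-1)=q$, a junction adds exactly $1/\rho$ times as many edges as nodes.

*The mixer.* By translation invariance, take $x_j=0$. Starting from $z_0=x_j$, use four junctions for each $h\in\underline q$ to form
$$
y_h=P'_hE_hP''_hx_i,\qquad z_h=z_{h-1}+E_h(y_h-z_{h-1}).
$$
The output is $z_q=\sum_hE_hy_h$, and property 1 holds. It remains to find idempotents of rank $c$ with $E_hP'_hE_hP''_h=E_hT$.

Choose $H\subseteq\mathbf{null}(E_hT)$ of codimension $c$, and a common complement $R$ of $H$ and $\mathbf{null}(E_h)$. Let $P''_h$ project onto $R$ along $H$. Then $E_hP''_h$ has null space $H$ and range $\mathbf{im}(E_h)$. Hence $E_hT=GE_hP''_h$ for a linear map $G$ of $\mathbf{im}(E_h)$. Let $P'_h$ equal
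$$
\begin{pmatrix}G&I-G\\ G&I-G\end{pmatrix}
$$
on block $h$ and one other block, in that order, and zero elsewhere. This is an idempotent of rank $c$, and $E_hP'_hE_h=GE_h$. ∎

Next, we associate a network with a finitely presented group $\Gamma=\langle\mathcal A\mid\mathcal R\rangle$ and a word in its generators. We may assume that all relations have the form $gh=k$ with $g,h,k\in\mathcal A$. We may also assume that there is a letter $\varepsilon$ such that, for each $g$, the relations include
$$
\varepsilon g=g,\qquad g\varepsilon=g,\qquad g\bar g=\varepsilon\ \text{ for some }\bar g\in\mathcal A .
$$
Any finite presentation takes this form in polynomial time, after adding letters for the identity, for prefixes of relators and for inverses.

The *symbols* are $1,2,3$ and $g_{ab}$, where $g\in\mathcal A$ and $ab\in\{12,23,13\}$. The *rules* are

- (R1) $(a,b\to g_{ab})$;
- (R2) $(g_{ab},b\to a)$ and $(g_{ab},a\to b)$;
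- (R3) $(g_{12},h_{23}\to k_{13})$, for each relation $gh=k$.

A mixer *of type* $r=(\beta,\beta'\to\gamma)$ has inputs labelled $\beta,\beta'$ and output labelled $\gamma$. Each of its other own nodes is labelled by the pair consisting of $r$ and the node's position in the mixer.

For a nonempty word $v=g_1\cdots g_N$, the graph $\mathcal H(v)$ consists of three *source* nodes, labelled $1,2,3$, and the following mixers. Distinct mixers have disjoint sets of own nodes.

- **Definitions.** For each $g_{ab}$, there is one mixer of type $(a,b\to g_{ab})$, fed by the sources. These outputs and the sources are the *principal* nodes, one for each symbol.
- **Checks.** For each rule, there are two mixers of that type, fed by principal nodes. Their outputs feed nothing.
- **Ring.** There are nodes $Y_0,\dots,Y_{N-1}$ labelled $1$, with $Y_N=Y_0$, and nodes $Z_1,\dots,Z_N$ labelled $2$. For each $t\in\underline N$, one mixer has the principal node $\varepsilon_{12}$ and $Y_t$ as inputs and $Z_t$ as output. Another has the principal node $(g_t)_{12}$ and $Z_t$ as inputs and $Y_{t-1}$ as output. Both have types in (R2).

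The graph is connected. Let $\pi(v)$ be its partition by labels. The number of blocks is
$$
l_0=3+3|\mathcal A|+(\nu-1)\big(9|\mathcal A|+|\mathcal R|\big), \tag{4}
$$
which does not depend on $v$.

**Lemma 3.** *If a design in dimension $d$ enforces $\pi(v)$ on $\mathcal H(v)$, then there is a homomorphism $\varphi:\Gamma\to GL_d(\mathbb R)$ for which $I-\varphi(v)$ is invertible.*

*Proof.* For $x\in\mathcal N$, write $x_\gamma$ for the common value of the nodes labelled $\gamma$.

*Step 1: the rules hold.* Consider an equilibrium of a single check mixer with both inputs zero. Extended by zero, it is an equilibrium of $\mathcal H(v)$. Each own node of this mixer shares its label with a node of the other check mixer of the same type. Hence the equilibrium is zero.

A check mixer imposes at most $\nu d$ scalar equations on the $\nu d$ coordinates of its own nodes. We have just shown that the coefficient matrix is injective, so it is invertible. The own nodes are therefore linear functions of the inputs. Constant vectors are equilibria, so each rule $r=(\beta,\beta'\to\gamma)$ yields a matrix $T_r$ with
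$$
x_\gamma=T_rx_\beta+(I-T_r)x_{\beta'}\qquad\text{for all }x\in\mathcal N. \tag{5}
$$

*Step 2: the sources are free.* Suppose $x\in\mathcal N$ and $x_1=x_2=x_3=0$. By (R1), all symbols have value zero. Then all check mixers vanish, and so does every label. Thus $x\mapsto(x_1,x_2,x_3)$ is injective on $\mathcal N$.

Every node except the sources is an own node of exactly one mixer, so $\rho|\mathcal E|=n-3$. Therefore $\dim\mathcal N\ge dn-\rho d|\mathcal E|=3d$, and every triple of source values occurs in $\mathcal N$.

*Step 3: the homomorphism.* By (R1), $x_{g_{ab}}=Tx_a+(I-T)x_b$ for some $T$. If $x_b=0$ and $Tx_a=0$, then (5) for the rule $(g_{ab},b\to a)$ gives $x_a=0$. By Step 2, $T$ is invertible. The other rule in (R2) shows likewise that $I-T$ is invertible. Thus $S_g^{ab}=-T^{-1}(I-T)$ is invertible, and
$$
x_{g_{ab}}=0\iff x_a=S_g^{ab}x_b\qquad(x\in\mathcal N). \tag{6}
$$
For a relation $gh=k$, choose any $x_3$ and put $x_2=S_h^{23}x_3$ and $x_1=S_g^{12}x_2$. Both inputs of the rule (R3) vanish, hence so does its output. By (6),
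$$
S_k^{13}=S_g^{12}S_h^{23}. \tag{7}
$$
Applying (7) to $k\varepsilon=k$, $\varepsilon h=h$ and $h\varepsilon=h$ gives
$$
S_k^{13}=S_k^{12}S_\varepsilon^{23},\qquad S_h^{23}=(S_\varepsilon^{12})^{-1}S_h^{12}S_\varepsilon^{23}.
$$
Substituting these in (7) shows that $\varphi(g)=S_g^{12}(S_\varepsilon^{12})^{-1}$ satisfies $\varphi(k)=\varphi(g)\varphi(h)$. So $\varphi$ defines a homomorphism.

*Step 4: the ring.* Suppose $\varphi(v)\eta=\eta$. Put $\eta_N=\eta$, and for $t=N,\dots,1$ put
$$
\zeta_t=(S_\varepsilon^{12})^{-1}\eta_t,\qquad \eta_{t-1}=S_{g_t}^{12}\zeta_t .
$$
Then $\eta_0=\varphi(v)\eta=\eta_N$.

On the ring mixer with output $Z_t$, use the restriction of the equilibrium with source values $(\eta_t,\zeta_t,0)$. On the one with output $Y_{t-1}$, use the restriction of the equilibrium with source values $(\eta_{t-1},\zeta_t,0)$. By (6), each restriction vanishes at its principal input. The restrictions agree at the shared nodes $Y_t$ and $Z_t$, where their values are $\eta_t$ and $\zeta_t$.

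Together with zero on all remaining nodes, they therefore form an equilibrium of $\mathcal H(v)$. It has value $0$ at source $1$ and value $\eta$ at $Y_0$. These two nodes have the same label, so $\eta=0$. ∎

**Lemma 4.** *Let $q$ divide $d$, and let $\varphi:\Gamma\to GL_d(\mathbb R)$ be a homomorphism with $I-\varphi(v)$ invertible. Then a tight design in dimension $d$ enforces $\pi(v)$ on $\mathcal H(v)$.*

*Proof.* Put $S_g^{12}=S_g^{23}=\lambda\varphi(g)$ and $S_g^{13}=\lambda^2\varphi(g)$, with $\lambda>0$ so small that none of these matrices has eigenvalue $1$. Given source values, and writing $S=S_g^{ab}$, define
$$
x_{g_{ab}}=(I-S)^{-1}(x_a-Sx_b).
$$
Then
$$
x_a=(I-S)x_{g_{ab}}+Sx_b,\qquad x_b=(I-S^{-1})x_{g_{ab}}+S^{-1}x_a, \tag{8}
$$
and, for each relation $gh=k$,
$$
x_{k_{13}}=(I-S_k^{13})^{-1}\Big[(I-S_g^{12})x_{g_{12}}+S_g^{12}(I-S_h^{23})x_{h_{23}}\Big].
$$
In each of these identities the two coefficients sum to $I$. So every rule $r$ has an identity of the form (5). Give all mixers of type $r$ the same design, taken from Lemma 2 with $T=T_r$. Every triple of source values then extends to an equilibrium that is constant on labels.

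It remains to show that an equilibrium with zero source values vanishes. Its definition and check mixers vanish by Lemma 2. On the ring, (8) gives $x_{Y_{t-1}}=\varphi(g_t)x_{Y_t}$. Hence $x_{Y_0}=\varphi(v)x_{Y_0}$, so $x_{Y_0}=0$ and the whole ring vanishes. ∎

Parallel edges can be removed without adding clusters.

**Lemma 5.** *From $\Gamma$ and $v$ one can construct, in polynomial time, a connected simple graph and a partition into $l_0$ blocks for which Lemmas 3 and 4 remain true.*

*Proof.* Replace each node $i$ of $\mathcal H(v)$ by a complete graph on $\max\{2q,\deg i\}$ nodes, all with the label of $i$. Attach the old edges to distinct nodes of these cliques.

A design on the new graph restricts to $\mathcal H(v)$, and each equilibrium of the restriction lifts to an equilibrium that is constant on cliques. So an enforcing design restricts to an enforcing design.

Conversely, let $q$ divide $d$. Each clique contains $q$ edge-disjoint spanning trees. On the $h$-th tree, choose $K_e\subseteq\mathbf{null}(E_h)$ of codimension $\rho d$. On the remaining clique edges, choose any subspace of that codimension. All equilibria are then constant on cliques, so the design of Lemma 4 extends. ∎

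We can now prove the main result.

**Theorem 2.** *For every rational $\rho\in(0,1)$ there is an integer $l_0$ such that the following hold for each fixed $l\ge l_0$ and $M\ge1$.*

1. *No algorithm decides, given $M$ topologies and a partition into $l$ blocks, whether the partition is realizable.*
2. *For every computable function $f$, there is such an instance with $n$ agents that is realizable, but only in dimensions $d>f(n)$.*

*Both statements remain true if the union is required to be connected and simple, and if designs are required to be tight.*

*Proof.* Let $\Gamma_0$ be the group of Lemma 8. Obtain $\Gamma$ by adding one generator $u$ and no relations, and fix a presentation of $\Gamma$ of the form above. This fixes $l_0$ by (4). Given a word $w$ in the generators of $\Gamma_0$, put
$$
v=uwu^{-1}w^{-1}
$$
and take the graph and partition of Lemma 5. We claim that some design enforces this partition if and only if $w$ is nontrivial in some finite quotient of $\Gamma_0$.

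Suppose a design enforces it. Lemma 3 gives $\varphi$ with $\varphi(v)\ne I$, hence $\varphi(w)\ne I$. By Lemma 9, $\varphi(w)$ is nontrivial in a finite quotient of $\varphi(\Gamma_0)$.

Conversely, let $w$ have order $k\ge2$ in a finite quotient $Q$. Let $\Gamma_0$ act by left multiplication on the complex vector space with basis $Q$. Write the basis elements as $w^ja$, where $0\le j<k$ and $a$ runs over coset representatives. Let $u$ multiply $w^ja$ by $\omega^j$, where $\omega$ is a primitive $k$-th root of unity. Then $uw=\omega wu$ as operators, so $v$ acts as $\omega I$ and fixes no nonzero vector. Regard this representation as real and take $q$ copies of it. Lemma 4 gives a tight enforcing design, which proves the claim.

A partition can be enforced exactly when one of its finitely many coarsenings is realizable. By Lemma 8, realizability is therefore undecidable for partitions with at most $l_0$ blocks.

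To obtain exactly $l$ blocks, attach new agents by one edge each and make them singleton blocks. Since $\rho<1$, each such edge has $K_e\ne0$. The new agent is therefore a cluster by itself under every design, and it does not restrict the other agents. So realizability in each dimension is unchanged. Finally, distribute the edges arbitrarily among $M$ topologies, which leaves the union unchanged. This proves statement 1. The claim holds for tight designs too, so the same reduction applies to them.

For a given $d$, realizability is a first-order sentence over the reals, and is thus decidable (Tarski, 1951). If statement 2 failed for some $f$, testing all $d\le f(n)$ would contradict statement 1. ∎

**Remark 2.** Theorem 2 rules out every necessary and sufficient condition for realizability that an algorithm could check on the topologies and the partition. It also applies to signed networks with prescribed edge signs, since these include cooperative networks. By Remark 1, the rank bound is essential, although any fixed rational $\rho<1$ suffices.

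**Remark 3.** The pendant-agent argument shows that, for each $\rho$, there is a number of clusters below which the problem is decidable and from which on it is undecidable. This threshold lies between $4$ and $l_0$. We do not determine it, and our $l_0$ depends on $\rho$ and on a presentation of Slobodskoi's group.

Fixing the dimension restores decidability, but the problem remains hard when the number of blocks is part of the input.

**Theorem 3.** *Given a connected simple graph and a partition, it is $\exists\mathbb R$-complete to decide whether the partition is enforced by some design with $d=2$ and weights of rank at most one.*

*Proof.* Write $A_e=a_ea_e^\top$, let $L$ be the Laplacian, and let $Bx$ list the differences $x_i-x_j$ inside blocks. The partition is enforced exactly when $B=XL$ for some matrix $X$. This proves membership.

For hardness, start with a system of quadratic equations. Substitute $\sigma^2-\sigma'^2$ for each unknown, with new nonzero unknowns $\sigma,\sigma'$. Move the terms with negative coefficients to the other side, and add $1$ to both sides. Both sides can now be evaluated from $1$ and the squares by additions and multiplications, with all intermediate values positive. It is therefore $\exists\mathbb R$-hard to decide whether a system of equations
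$$
\tau_i=1,\qquad \tau_i+\tau_j=\tau_k,\qquad \tau_i\tau_j=\tau_k \tag{9}
$$
has a solution in nonzero reals.

We use the familiar encoding of arithmetic by triangular matrices. Take generators $u,b,s_2,s_3$ and one $t_i$ for each unknown, and abbreviate $u_i=t_iut_i^{-1}$. Impose
$$
s_2us_2^{-1}=u^2,\qquad s_3us_3^{-1}=u^3,\qquad u_iu=uu_i .
$$
For the equations in (9), impose $u_i=u$, $u_iu_j=u_k$ and $t_iu_jt_i^{-1}=u_k$, respectively. Let $v=ubub^{-1}$.

Consider a representation in $GL_2(\mathbb R)$ with $I-v$ invertible. Squaring permutes the two eigenvalues of $u$, so their cubes equal $1$. As $u$ is conjugate to $u^3$, both eigenvalues equal $1$. Also $u\ne I$, because $v\ne I$. Thus $u=I+J$ with $J\ne0$ and $J^2=0$. The matrix $t_iJt_i^{-1}$ is nonzero, nilpotent and commutes with $J$, so it equals $\tau_iJ$ for some $\tau_i\ne0$. The remaining relations say that the $\tau_i$ solve (9).

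Conversely, given a solution, take
$$
u=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad b=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad s_k=\mathbf{diag}(k,1),\quad t_i=\mathbf{diag}(\tau_i,1).
$$
All relations hold, and $\det(I-v)=1$. Lemmas 3–5 with $\rho=1/2$ and $d=2$ complete the reduction. ∎

Since a coarsening can be guessed, exact realizability with $d=2$ and rank-one weights is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

## 5 Examples

Consider six agents with desired clusters $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. Let the network switch among the paths
$$
\mathcal G_1:\ 1-2-4-5,\qquad \mathcal G_2:\ 2-3-5-6,\qquad \mathcal G_3:\ 1-3-4-6 .
$$
No cluster contains an edge. Taking $F=\emptyset$ in (2) therefore excludes every shape except the triangle and the shape with $\xi_1=\xi_2=\xi_3$. So the triangle is indispensable. Taking for $F$ the two edges at agent $1$ shows that $\rho\ge1/2$ is necessary.

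This value suffices. Let $\xi_1,\xi_2,\xi_3$ be planar unit vectors with sum zero. Put the weights $\xi_3\xi_3^\top$, $\xi_1\xi_1^\top$ and $\xi_2\xi_2^\top$ on the edges of $\mathcal G_1$, $\mathcal G_2$ and $\mathcal G_3$, respectively. The equilibrium equations give $x_4=x_1$, then $x_5=x_2$, then $x_6=x_3$. They also make $(x_1,x_2,x_3)$ a translate of a multiple of $(\xi_1,\xi_2,\xi_3)$. By Lemma 1,
$$
\lim_{t\to\infty}x_i(t)=\frac16\sum_{j=1}^6x_j(0)+\Big(\frac16\sum_{j=1}^6\xi_{a(j)}^\top x_j(0)\Big)\xi_{a(i)} .
$$

The construction of §4.2 also gives explicit instances that need a large dimension. Let $k$ be prime, and let $\Gamma$ have generators $a,b$, subject to the relations that $v=aba^{-1}b^{-1}$ is central and $v^k=1$. By repeated squaring, the graph of Lemma 5 has $n=O(\log k)$ agents for fixed $\rho$. Its partition can be enforced, using the shift and diagonal operators from the proof of Theorem 2.

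In any representation supplied by Lemma 3, each complex eigenspace of $v$ is invariant and has a primitive $k$-th root of unity as its eigenvalue. The commutator $v$ has determinant $1$ on that eigenspace, so $k$ divides the dimension of the eigenspace. Every enforcing design thus has $d\ge k=2^{\Omega(n)}$.

## 6 Conclusion

We have studied which cluster structures a cooperative matrix-weighted switching network can realize when each link carries at most a fixed rational fraction of the state and the state dimension is free. For at most three clusters, an explicit system of inequalities decides the question, and polynomial dimension suffices. For any sufficiently large fixed number of clusters, the question is undecidable and the dimension has no computable bound. The exact threshold remains open, as does the case of four clusters.

## 7 Appendix

**Lemma 6** (Three subspaces; type $D_4$ in Gabriel, 1972). *A finite-dimensional vector space with three distinguished subspaces is a direct sum of such systems, each of which is either one-dimensional or a plane with three distinct lines.*

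**Lemma 7** (Rado, 1942; Perfect, 1969). *For subspaces $W_1,\dots,W_m$ of a finite-dimensional vector space,*
$$
\max_{w_i\in W_i}\dim\mathbf{span}\{w_1,\dots,w_m\}=\min_{J\subseteq\underline m}\Big(|J|+\dim\sum_{i\notin J}W_i\Big).
$$

**Lemma 8** (Slobodskoi, 1981; see Bridson and Wilton, 2015, §2). *There is a finitely presented group $\Gamma_0$ for which no algorithm decides whether a given word in the generators is trivial in every finite quotient of $\Gamma_0$.*

**Lemma 9** (Malcev, 1940). *Every nonidentity element of a finitely generated subgroup of $GL_d(\mathbb R)$ is nontrivial in some finite quotient of that subgroup.*
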